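# Half the Entries: A Sharp Threshold for Linear Compression in Spectral Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated versions of Muon are analysed for compressors that are contractive in both the spectral and the nuclear norm. We ask how many numbers a *linear* compressor must transmit to meet this assumption on $d\times d$ matrices. In the Frobenius norm one number is enough. We prove that the nuclear norm requires $(1-o(1))d$ numbers and that $d$ suffice. For the spectral norm with a dimension-free constant, the threshold is $d^2/2$. Contraction by a fixed factor $\theta<1$ requires $(1-o(1))\,d^2/(1+\theta^2)$ numbers, while an explicit compressor with $(1/2+\delta)d^2$ numbers is contractive in both norms. For rectangular matrices our bounds agree within a factor of $3/2$, and they become tight again for very wide matrices. The lower bound holds for all linear maps. It combines operator scaling with an orthogonality relation for words in a random orthogonal matrix.

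## 1 Introduction

In Federated Learning (FL), $M$ clients jointly solve
$$\min_{x\in\mathbb R^{d_1\times d_2}}\Big[f(x)=\frac1M\sum_{i=1}^M f_i(x)\Big]$$
by exchanging messages with a server. Muon [1] replaces the gradient step with a Linear Minimization Oracle (LMO) over the spectral ball. Bystrov et al. [2] combine such steps with local training and compression in FedCALM. Each client sends a model update and a control-variate update through the same compressor $C$. The analysis needs $C$ to be contractive in the spectral norm, with constant $\beta_1$, and in the nuclear norm, with constant $\beta_2$. The deterministic round complexity is proportional to $\max(\beta_1,\beta_2)^2$.

It is unclear which compressors satisfy this assumption. The example in [2] is truncated SVD, with $\beta_1=\sigma_1/(\sigma_1-\sigma_{k+1})$. This is infinite on an orthogonal matrix, which is what the LMO returns. For TopK, the constants are only measured along training runs.

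In the Euclidean setting, linear maps give the simplest data-independent guarantees. Random sparsification, random low-rank projection and sketching with a linear decoder are contractive, after rescaling, at any compression ratio. They also commute with averaging, so messages can be summed before decoding. This suggests our question.

> How many numbers must a linear compressor transmit in order to be contractive in the two norms of FedCALM?

## 2 Related Works

### 2.1 Contractive Compression

The Euclidean theory is developed in [3], and its relation to message length in [4]. Gruntkowska et al. [5] introduced contractive compressors in general norms for EF21-Muon. Their examples include random dropout, which sends either the whole matrix or nothing.

They also observe that a Frobenius contraction parameter above $1-1/\min(d_1,d_2)$ implies spectral contraction. For a linear map, this route saves fewer than $\max(d_1,d_2)$ entries. Smirnova and Kravatskiy [6] note that it is also out of reach for scaled sign compression.

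### 2.2 Linear Sketches

Random rotation followed by subsampling was proposed for FL in [7], and the value of linearity for aggregation is stressed in [8]. The closest lower bounds concern *estimating* matrix norms from linear measurements. Li and Woodruff [9] show that approximating the spectral norm within a factor $\alpha$ needs $\Omega(d^2/\alpha^4)$ measurements. Yang [10] treats the other Schatten norms.

The bound of [9] weakens as $\alpha$ grows, so it cannot give a threshold that is uniform in $\beta_1$. For the nuclear norm, estimation needs nearly $d^2$ measurements [10], whereas we show that contraction needs only about $d$.

### 2.3 Random Matrix Methods

Our proof is guided by the theorem of Haagerup and Larsen [11] that the spectral radius of an $R$-diagonal operator equals its $L^2$ norm. We reach an analogous situation through a formal version of operator scaling [12]. The principle that a small covariance norm suppresses crossing terms comes from [13], and the comparison of Haar and Gaussian averages from [14]. We prove the versions of these ideas that we need.

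## 3 Contribution

Throughout, $d_1\le d_2$.

- **Nuclear norm.** Contraction needs $d_1-\mathcal O(\sqrt{d_1})$ numbers, and $d_1$ suffice (Theorem 1).
- **Construction.** A compressor with $(1/2+\delta)d_1d_2$ numbers is contractive in both norms, with dimension-free constants (Theorem 2).
- **Matching lower bound.** On square matrices, no linear compressor improves the fraction $1/2$. The bound extends to every aspect ratio (Theorem 3). This is our main result.
- **Role of linearity.** With a nonlinear encoder and a linear decoder, any fraction above $1/4$ suffices for the spectral norm (Proposition 4).

## 4 Main Results

### 4.1 Preliminaries

**Matrix norms.** The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$.

**Compression.** As in [2], $C$ is contractive in the spectral or nuclear norm if, respectively, for all $x$,
$$\mathbb E\|C(x)-x\|\le\Big(1-\frac1{\beta_1}\Big)\|x\|,\qquad \mathbb E\|C(x)-x\|_*\le\Big(1-\frac1{\beta_2}\Big)\|x\|_* .$$

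**Definition.** A *linear compressor of size $m$* is a random linear map on $\mathbb R^{d_1\times d_2}$, drawn independently of the input, whose rank is almost surely at most $m$.

With a shared seed, the client sends $m$ linear measurements and the server decodes them linearly. We assume no symmetry, sparsity or norm bound.

**Centered maps.** Write $a\otimes b$ for the map $x\mapsto axb$. Maps $a\otimes I+I\otimes b$ are called *one-sided*. A map is *centered* if it is orthogonal to all one-sided maps in the Hilbert–Schmidt inner product. In coordinates $D(x)_{ij}=\sum_{k,l}D_{ij,kl}\,x_{kl}$, this means that both partial traces vanish:
$$\sum_j D_{ij,kj}=0,\qquad \sum_i D_{ij,il}=0. \tag{1}$$
The orthogonal projection of $D$ onto the centered maps is denoted $D^\circ$.

### 4.2 Motivation

This section is informal. Let $U$ be a uniformly random (Haar) orthogonal $d\times d$ matrix. It has the law of the LMO output on a Gaussian gradient. Let $C$ have rank $pd^2$, and put $A=\mathrm{Id}-C$.

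**The centered case.** If $A$ is centered, then $\operatorname{Tr}C=d^2$. The rank constraint then forces a relative mean squared Frobenius error of at least $1/p-1$. This is the usual variance bound for unbiased sketches, and it falls below $1$ only when $p>1/2$.

**Why bias does not help.** In the Frobenius norm one escapes this bound by shrinking $C$. Spectral contraction by a factor $\theta$ has a stronger consequence: $U-zA(U)$ is invertible for all $|z|<1/\theta$. Invertibility survives multiplication by invertible matrices on either side, and we use this freedom to make the error map centered. For a centered map $D$, the powers of $U^\top D(U)$ grow at the rate given by its normalized Frobenius norm. The variance bound therefore applies again.

### 4.3 Control Variates: the Nuclear Norm

**Theorem 1.**

(a) *Let $Q$ project onto a uniformly random $k$-dimensional subspace of $\mathbb R^{d_2}$. Then $C(x)=xQ$ has size $kd_1$ and $\beta_2\le 2d_2/k$.*

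(b) *Every linear compressor with $\beta_2<\infty$ has size $m\ge d_1-\sqrt{d_1}-c_0$, where $c_0$ is an absolute constant.*

All proofs are in the appendix.

**Discussion.** The nuclear norm requires about one column. Beyond that, $\beta_2$ is at most twice the compression ratio, as in the Euclidean case.

### 4.4 Model Updates: the Spectral Norm

The map $x\mapsto xQ$ with $k<d$ leaves an error of spectral norm $1$ on every square orthogonal matrix. We instead discard two blocks that share no rows or columns.

> **Algorithm 1: two-block compressor**
>
> **Input:** a matrix $x$, a parameter $\delta\in(0,1)$, a shared seed.
> 1. Set $k_i=\lfloor(1-\delta)d_i/2\rfloor$ and draw independent Haar matrices $V_i\in O(d_i)$, $i=1,2$.
> 2. In $V_1xV_2$, erase two fixed $k_1\times k_2$ blocks with disjoint rows and disjoint columns.
> 3. Send the remaining entries.
> 4. The server fills both blocks with zeros and undoes the rotations.

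**Theorem 2.** *Let $\delta\in(0,1)$.*

(a) *If $d_1\ge c_1/\delta^2$, where $c_1$ is an absolute constant, then Algorithm 1 has size at most $(1/2+\delta)d_1d_2$, with*
$$\beta_1\le 18/\delta^2,\qquad \beta_2\le 1/\delta .$$

(b) *If $k=\lceil(1+\delta)d_1\rceil\le d_2$, the compressor of Theorem 1(a) also has $\beta_1\le 50\,d_2/(\delta^2d_1)$.*

**Theorem 3.** *Fix $\beta_1\in(1,\infty)$ and put $\theta=1-1/\beta_1$. Let $d_1,d_2\to\infty$ with $d_1/d_2\to\gamma\in(0,1]$. Every linear compressor with spectral constant $\beta_1$ has size*
$$m\ \ge\ (1-o(1))\,\frac{d_1^2\,d_2}{d_1+\theta^2d_2}.$$

**Discussion.** On square layers, every fraction above one half admits dimension-free constants. At one half or below, the best possible $\beta_1$ is infinite or tends to infinity with the width.

FedCALM sends two messages through the same compressor. Suppose that compressor is linear and has a dimension-free constant. Then on a large square layer each client sends at least $(2-o(1))d^2/(1+\theta^2)>d^2$ numbers per round, which is more than one uncompressed model. Theorem 1 shows that the second message can be made much cheaper by giving it its own compressor.

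For general shapes, let $\mu(\gamma)$ be the infimum of the limiting ratios $m/d_1^2$ attainable with bounded $\beta_1,\beta_2$. Theorems 1–3 give
$$\frac1{1+\gamma}\ \le\ \mu(\gamma)\ \le\ \min\Big\{1,\frac1{2\gamma}\Big\}.$$
The two sides agree at $\gamma=1$ and as $\gamma\to0$. Their ratio never exceeds $3/2$.

### 4.5 The Role of Linearity

**Proposition 4.** *Fix $p\in(1/4,1)$, and let $\mathcal E\subset\mathbb R^{d\times d}$ be a uniformly random subspace of dimension $\lceil pd^2\rceil$. Let $C(x)$ be a point of $\mathcal E$ nearest to $x$ in the spectral norm. For large $d$, this compressor is spectrally contractive, with $\beta_1$ depending only on $p$.*

Thus no argument that uses only the dimension of the set of outputs can prove Theorem 3.

## 5 Limitations

Theorem 3 is asymptotic at fixed $\beta_1$ and gives no growth rate for $\beta_1$ below the threshold. For square matrices, the optimal excess over $1/2$ lies between orders $\beta_1^{-1}$ and $\beta_1^{-1/2}$, and we do not close this gap. We also do not determine $\mu(\gamma)$ for $0<\gamma<1$.

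The lower bounds do not cover nonlinear operators such as TopK, or sizes bounded only in expectation. They concern the one-step contraction assumption, and they do not imply that error feedback diverges when it fails.

## 6 Conclusion

The two halves of the compression assumption in spectral FL have very different costs. On $d\times d$ matrices, a linear compressor needs about $d$ numbers for the nuclear norm. It needs about $d^2/2$ for the spectral norm with a dimension-free constant. A dimension-free analysis of stronger fixed-size linear compression must therefore rest on something weaker than one-step spectral contraction.

## References

1. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
2. D. Bystrov, G. Chirkov, D. Medyakov, D. Bylinkin, A. Beznosikov. Bridging compressed communication and local steps via spectral method in federated learning. arXiv:2610.23434.
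3. A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. *JMLR*, 2023.
4. M. Safaryan, E. Shulgin, P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. *Information and Inference*, 2022.
5. K. Gruntkowska, A. Gaponov, Z. Tovmasyan, P. Richtárik. Error feedback for Muon and friends. arXiv:2510.00643.
6. M. Smirnova, A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674.
7. J. Konečný et al. Federated learning: Strategies for improving communication efficiency. arXiv:1610.05492.
8. T. Vogels, S. P. Karimireddy, M. Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. *NeurIPS*, 2019.
9. Y. Li, D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *RANDOM*, 2016.
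10. L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
11. U. Haagerup, F. Larsen. Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.*, 2000.
12. L. Gurvits. Classical complexity and quantum entanglement. *JCSS*, 2004.
13. A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
14. M. Marcus, G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton, 1981.
15. B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.
16. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
17. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
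18. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
19. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

## Appendix A. Proofs

We use the following standard facts. Here $U$ is Haar distributed on $O(N)$.

**(Wg)** [15] For fixed $w$,
$$\mathbb E\prod_{s=1}^{2w}U_{i_sj_s}=\sum_{\pi,\pi'}\delta_\pi(i)\,\delta_{\pi'}(j)\,\mathrm{Wg}(\pi,\pi'),\qquad \mathrm{Wg}(\pi,\pi')=N^{-w}\big(\mathbf 1_{\pi=\pi'}+\mathcal O(1/N)\big).$$
The sum runs over pairings of $\{1,\dots,2w\}$, and $\delta_\pi$ indicates that paired indices agree.

**(Poin)** [16] On each component of $O(N)$, $\operatorname{Var}F\le \mathcal O(1/N)\,\mathbb E\|\nabla F\|_F^2$. For polynomials of degree below $N$ this holds on all of $O(N)$. Indeed, each monomial misses a row, and flipping that row shows that its means on the two components agree.

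**(IBP)** For smooth $F$ and a fixed matrix $H$,
$$(N-1)\,\mathbb E[\langle H,U\rangle F(U)]=\mathbb E\,dF(U)[H-UH^\top U].$$
This is integration by parts: $\langle H,U\rangle$ has gradient $\frac12(H-UH^\top U)$ and Laplacian $-\frac{N-1}2\langle H,U\rangle$.

**(Gor)** [17] A standard Gaussian $k\times n$ matrix with $k\le n$ satisfies $\mathbb E\sigma_k\ge\sqrt n-\sqrt k$ and $\mathbb E\sigma_1\le\sqrt n+\sqrt k$.

**(Mom)** [18] The $L^q$ norm of a seminorm of a centered Gaussian vector is at most a constant depending on $q$ times its $L^1$ norm. A Hilbert-space-valued Gaussian polynomial of degree $s$ satisfies $\|F\|_{L^4}\le3^{s/2}\|F\|_{L^2}$.

**(Cone)** [19] Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone and $g$ a standard Gaussian vector. A uniformly random subspace of dimension at least $\mathbb E\operatorname{dist}(g,\mathcal K)^2+\sqrt{8n\log(4/\eta)}$ meets $\mathcal K\setminus\{0\}$ with probability at least $1-\eta$.

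### A.1 Auxiliary Lemmas

In this subsection all objects depend on $N\to\infty$. Implied constants may depend on fixed indices and exponents.

For $N\times N$ matrices put $\tau=\frac1N\operatorname{tr}$ and $|x|_q=\tau\big((x^\top x)^{q/2}\big)^{1/q}$. For linear maps on $\mathbb R^{N\times N}$ put
$$\langle\!\langle D,B\rangle\!\rangle=N^{-2}\operatorname{Tr}(D^*B),\qquad |D|^2=\langle\!\langle D,D\rangle\!\rangle=\mathbb E|D(U)|_2^2 .$$
Let $\|D\|_{\rm op}$ be the operator norm with respect to $\|\cdot\|_F$. Call $D$ *tame* if $|D|=\mathcal O(1)$ and $\|D\|_{\rm op}=o(\sqrt N)$. Checking on the maps $a\otimes b$ gives
$$D-D^\circ=\alpha\otimes I+I\otimes\alpha'-\tau(\alpha)\,\mathrm{Id},\qquad \alpha=\mathbb E[D(U)U^\top],\quad \alpha'=\mathbb E[U^\top D(U)]. \tag{2}$$
The matrices $\alpha,\alpha'$ are normalized partial traces of $D$, so $\|D^\circ\|_{\rm op}\le4\|D\|_{\rm op}$.

The first lemma reduces an arbitrary error map to a tame one.

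**Lemma 1.** *Suppose $\mathbb E\|A(U)\|\le\theta\le1$. There is an orthogonal projector $\Pi_0$ of rank $o(N^2)$ such that $A'=A(\mathrm{Id}-\Pi_0)$ is tame, $\mathbb E\|A'(U)\|=\mathcal O(1)$, and $S=U^\top A'(U)$ satisfies*
$$\limsup\mathbb E|S^j|_2^2\le\theta^{2j}\quad\text{for every }j\ge0 .$$

*Proof.* **Moments.** Let $G$ have independent $\mathcal N(0,1/N)$ entries. Write $G=UP$ with $P=(G^\top G)^{1/2}$ independent of $U$. The matrix $P/\|P\|$ is a convex combination of orthogonal matrices. Hence $\mathbb E\|A(G)\|\le\theta\,\mathbb E\|G\|\le2$.

Next, $\mathbb EP=c_NI$ with $c_N\ge3^{-1/2}$. This follows from Hölder's inequality, since $\mathbb E\tau(P^2)=1$ and $\mathbb E\tau(P^4)\le3$. For any orthogonal projector $\Pi_0$, the matrices $\Pi_0G$ and $(\mathrm{Id}-\Pi_0)G$ are independent. Two applications of Jensen's inequality and (Mom) give
$$c_N^q\,\mathbb E\|A'(U)\|^q\le\mathbb E\|A'(G)\|^q\le\mathbb E\|A(G)\|^q=\mathcal O(1). \tag{3}$$
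Taking $\Pi_0=0$ shows $|A|=\mathcal O(1)$.

**Truncation.** Let $r(\Lambda)$ count the singular values of $A$ above $\Lambda$. Then $\int_0^\infty r(\Lambda)\Lambda\,d\Lambda=\frac12N^2|A|^2$. So some $\Lambda\in[1,N^{1/4}]$ satisfies
$$r\Lambda^2=\mathcal O(N^2/\log N),\qquad r=r(\Lambda).$$
Let $H_1,\dots,H_r$ be the corresponding orthonormal right singular vectors, and let $\Pi_0$ project onto their span. Then $r=o(N^2)$ and $\|A'\|_{\rm op}\le\Lambda$, so $A'$ is tame.

**Comparison.** Fix an even $q\ge2$ and $\eta>0$. The function $\phi(y)=(\eta^q+|y|_q^q)^{1/q}$ is smooth and convex, and $\phi(y)\le\eta+\|y\|$. Direct differentiation gives
$$|d^2\phi(y)[v,w]|\le c_{q,\eta}(1+\|y\|)^{2q}\,|v|_2|w|_2 .$$
We have $A(U)=A'(U)+\sum_i\langle H_i,U\rangle A(H_i)$ and $A'(H_i)=0$. Convexity and (IBP) yield
$$\mathbb E\phi(A(U))\ge\mathbb E\phi(A'(U))-\frac1{N-1}\sum_{i=1}^r\mathbb E\,d^2\phi(A'(U))\big[A(H_i),A'(UH_i^\top U)\big].$$
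By (3), the last term has absolute value at most
$$\mathcal O(N^{-2})\,\Lambda\sum_i\|A(H_i)\|_F\le\mathcal O(N^{-1})\,\Lambda\sqrt r\,|A|=o(1).$$
Since $\eta$ is arbitrary, $\limsup\mathbb E|A'(U)|_q\le\theta$.

**Concentration.** The polynomial $\xi=|A'(U)|_q^q$ has $\|\nabla\xi\|_F\le q\|A'(U)\|^{q-1}\Lambda/\sqrt N$. By (Poin) and (3), $\operatorname{Var}\xi\to0$. Therefore
$$(\mathbb E\xi)^{1/q}\le\mathbb E\xi^{1/q}+\mathbb E|\xi-\mathbb E\xi|^{1/q}\le\theta+o(1).$$
Hölder's inequality $|S^j|_2\le|A'(U)|_{2j}^j$ finishes the proof. ∎

The second lemma is the orthogonality relation.

**Lemma 2.** *Fix $k,l\ge0$. Let $D_1,\dots,D_k,B_1,\dots,B_l$ be centered and tame, and let $a,b$ be deterministic with $\|a\|,\|b\|=\mathcal O(1)$. Then*
$$\mathbb E\,\tau\Big(b\;U^\top D_1(U)\cdots U^\top D_k(U)\;U^\top aU\;B_l(U)^\top U\cdots B_1(U)^\top U\Big)$$
*equals $\tau(a)\tau(b)\prod_i\langle\!\langle D_i,B_i\rangle\!\rangle+o(1)$ if $k=l$, and $o(1)$ otherwise.*

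*Proof.* For $k=l=0$ the formula is exact. Let $v=k+l\ge1$. By linearity, assume that each of $a,b$ is either $I$ or traceless, and let $t$ of them be traceless.

Cancel the products $U^\top U$ and $UU^\top$ that arise cyclically from identity factors. The number of cancellations is $c=2-t$, except that $c=1$ when $t=0$ and $kl=0$. There remain $2(v+1-c)$ copies of $U$, counting those inside the maps.

**A general bound.** Expand in coordinates and apply (Wg). Each pair $(\pi,\pi')$ produces a tensor network. Its vertices are:

- the $v$ maps, each with Frobenius norm $\mathcal O(N)$ and four legs (output row, output column, input row, input column);
- the $t$ traceless matrices, each with Frobenius norm $\mathcal O(\sqrt N)$ and two legs.

Every index of a remaining $U$ is attached to a vertex, so there are no loops without vertices. Row legs are joined only to row legs, and column legs only to column legs. An edge from a vertex to itself thus gives a trace of a traceless matrix or a partial trace (1). Such a network vanishes.

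In any other network, merge vertices two at a time along all their common edges. If $X$ is joined to $Y$ through a set $J$ of its legs, the merged tensor has Frobenius norm at most
$$\|X\|_J\,\|Y\|_F\le\|X\|_F\|Y\|_F. \tag{4}$$
Here $\|X\|_J$ is the spectral norm of $X$ reshaped into a matrix whose columns are indexed by $J$. Every network is therefore $\mathcal O(N^{v+t/2})$.

Including the weight from (Wg) and the factor $1/N$ in $\tau$, each term is $\mathcal O(N^{c+t/2-2})$. This is $o(1)$ unless $t=0$ and $k,l\ge1$.

**The remaining case.** The word is now
$$D_1(U)U^\top\cdots U^\top D_k(U)\,B_l(U)^\top U\cdots U B_1(U)^\top .$$
Terms with $\pi\ne\pi'$ are $\mathcal O(1/N)$. Take $\pi=\pi'$, so that pairing two copies of $U$ joins both their row and their column indices. Such a term matters only if its network is not $o(N^v)$.

The output columns of $D_k$ and $B_l$ are joined. We count the edges between these two vertices.

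- *One or three edges.* The reshaping in (4) separates one leg from the others. Its norm is at most $\sqrt N\|D_k\|_{\rm op}=o(N)$. For example, a unit vector $u$ on the output row gives $\sum_j\|D_k^*(ue_j^\top)\|_F^2\le N\|D_k\|_{\rm op}^2$. The term is negligible.
- *Two edges.* The second edge cannot join two input legs, since the other two input legs would then be joined as well. So it uses the output row of one of the two vertices. At that vertex the reshaping separates output from input, and its norm is $o(\sqrt N)$. The term is negligible.
- *Four edges.* The input columns are joined, hence so are the input rows, and hence the output rows. The two vertices contribute the factor $N^2\langle\!\langle D_k,B_l\rangle\!\rangle$.

Consider the last case. The output rows of $D_1$ and $B_1$ are joined by the trace, so $k=1$ holds exactly when $l=1$. If $k,l\ge2$, the copies of $U$ next to $D_k$ and $B_l$ are paired. This joins the output columns of $D_{k-1}$ and $B_{l-1}$ and leaves a network of the same kind for $(k-1,l-1)$.

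By induction, a non-negligible term requires $k=l$ and the unique pairing that matches each $D_i$ with $B_i$. This term has the stated value. ∎

The third lemma removes the one-sided part of the error map.

**Lemma 3.** *Let $A$ be tame with $\mathbb E\|A(U)\|=\mathcal O(1)$. There are formal power series $a(z)=\sum a_jz^j$, $b(z)=\sum b_jz^j$ and $D_z=\sum_{j\ge1}D_jz^j$ such that*
$$\big(a(z)\otimes b(z)\big)(\mathrm{Id}-zA)=\mathrm{Id}-D_z. \tag{5}$$
*Here $a_0=b_0=I$, $\|a_j\|,\|b_j\|=\mathcal O(1)$, and each $D_j$ is centered and tame.*

*Proof.* For $j\ge1$, the coefficient of $z^j$ on the left is $a_j\otimes I+I\otimes b_j+\Gamma_j$, where
$$\Gamma_j=\sum_{0<i<j}a_i\otimes b_{j-i}-\sum_{0\le i<j}(a_i\otimes b_{j-1-i})A .$$
By induction, $\Gamma_j$ is tame and $\mathbb E\|\Gamma_j(U)\|=\mathcal O(1)$. Formula (2) gives $a_j,b_j$ of bounded norm that cancel its one-sided part. Put $D_j=-\Gamma_j^\circ$. ∎

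The three lemmas combine into the main inequality.

**Lemma 4.** *Fix $\theta\in(0,1)$. Suppose $\mathbb E\|A(U)\|\le\theta$, and let $\Pi$ be an orthogonal projector with $A\Pi=\Pi$. Then*
$$|\Pi|^2\le\theta\,|\Pi^\circ|+o(1).$$

*Proof.* Replace $A$ by the map $A'$ of Lemma 1. Replace the range of $\Pi$ by its intersection with $\ker\Pi_0$. This preserves $A\Pi=\Pi$ and changes $\Pi$ by $o(1)$ in the norm $|\cdot|$.

Apply Lemma 3 and put $B=\Pi^\circ$, which is centered and tame. It suffices to prove the claim along subsequences on which $|\Pi|^2\to\nu$, $|B|\to e$, and all coefficients of the following series converge:
$$g(z)=\lim\tau(a(z))\tau(b(z)),\qquad \psi(z)=\lim\langle\!\langle D_z,B\rangle\!\rangle,\qquad h(z)=\lim\langle\!\langle a(z)\otimes b(z),\Pi\rangle\!\rangle .$$
Every subsequence contains such a subsequence, because each coefficient is bounded. We must show $\nu\le\theta e$.

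Pair (5) with $\Pi$. Since $A\Pi=\Pi$ and $D_z$ is centered,
$$\nu-\psi(z)=(1-z)h(z). \tag{6}$$
Next, evaluate (5) at $U$ and invert it as a formal series. With $S=U^\top A(U)$,
$$\sum_{j\ge0}z^jS^jU^\top=b(z)\sum_{k\ge0}\big(U^\top D_z(U)\big)^kU^\top a(z). \tag{7}$$
Each coefficient on the right is a finite sum, so Lemma 2 applies coefficient by coefficient.

**Convergence of $h$.** Fix $j$, and put
$$T_j=\sum_{i=0}^ja_i\otimes b_{j-i},\qquad W=\sum_{i=0}^jb_{j-i}U^\top a_i .$$
Then
$$\mathbb E|W|_2^2=\sum_{i,i'}\tau(a_i^\top a_{i'})\,\tau(b_{j-i}^\top b_{j-i'})=|T_j|^2 .$$
Multiply (7) by $W^\top$ and use Lemma 2 with $l=0$. Only $k=0$ survives, and
$$\mathbb E\,\tau(S^jU^\top W^\top)=|T_j|^2+o(1).$$
Cauchy–Schwarz and Lemma 1 give $\limsup|T_j|\le\theta^j$. Since $|\Pi|\le1$, the series $h$ converges on $|z|<1/\theta$. By (6), so does $\psi$, and $\psi(1)=\nu$.

**Powers of $\psi$.** Let $Z=U^\top B(U)$. Lemma 2 gives $\mathbb E|Z^l|_2^2\to e^{2l}$. Multiply (7) by $U(Z^l)^\top$ and apply Lemma 2 again. Only $k=l$ survives, so
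$$[z^j]\,g(z)\psi(z)^l=\lim\mathbb E\,\tau\big(S^j(Z^l)^\top\big).$$
By Cauchy–Schwarz, this coefficient has absolute value at most $\theta^je^l$. It vanishes for $j<l$, because $\psi(0)=0$. The case $l=0$ shows that $g$ converges on $|z|<1/\theta$. For all $l$ and $0<z<1/\theta$ we obtain
$$|g(z)|\,|\psi(z)|^l\le\frac{(\theta ez)^l}{1-\theta z}.$$
Take $l$-th roots and let $l\to\infty$. This gives $|\psi(z)|\le\theta ez$ wherever $g(z)\ne0$. The zeros of $g$ are isolated, since $g(0)=1$. By continuity, $\nu=\psi(1)\le\theta e$. ∎

### A.2 Proof of Theorem 1

(a) The function $x\mapsto\mathbb E\|x-C(x)\|_*$ is convex, so it suffices to take $x=uv^\top$ with unit vectors $u,v$. The expected error is
$$\mathbb E\|(I-Q)v\|\le\sqrt{1-k/d_2}\le1-\frac{k}{2d_2}.$$

(b) We may assume $m\le d_1$. Let $u,v$ be independent uniform unit vectors. By Fubini's theorem, some realization $C$ of rank at most $m$ satisfies $\mathbb E\|uv^\top-C(uv^\top)\|_*<1$. In particular, $C\ne0$. Put
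$$F=(I-uu^\top)\,C(uv^\top)\,(I-vv^\top).$$
Deleting off-diagonal blocks does not increase the nuclear norm, so
$$\|uv^\top-C(uv^\top)\|_*\ge1-u^\top C(uv^\top)v+\|F\|_F .$$
Taking expectations gives
$$\mathbb E\|F\|_F<\frac{\operatorname{Tr}C}{d_1d_2}\le\frac{\sqrt m\,\|C\|_{\rm HS}}{d_1d_2}. \tag{8}$$

**The centered part is small.** In dimension $d$, consider the quadratic form $a\mapsto\mathbb E\|(I-uu^\top)au\|^2$. It has $I$ in its kernel. On traceless $a$, with $\operatorname{sym}a=(a+a^\top)/2$, it equals
$$\frac{\|a\|_F^2}d-\frac{2\|\operatorname{sym}a\|_F^2}{d(d+2)}\ge\frac{\|a\|_F^2}{3d}.$$
The form $C\mapsto\mathbb E\|F\|_F^2$ is the tensor product of two such forms. Hence $\mathbb E\|F\|_F^2\ge\|C^\circ\|_{\rm HS}^2/(9d_1d_2)$.

The function $F$ extends to a polynomial that is homogeneous of degree three in each of $u,v$. Gaussian radii and directions are independent, so (Mom) gives $\|F\|_{L^4}\le27\|F\|_{L^2}$ on the spheres. By Hölder's inequality, $\|F\|_{L^1}\ge3^{-6}\|F\|_{L^2}$. Together with (8),
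$$\|C^\circ\|_{\rm HS}^2\le\frac{3^{14}m}{d_1d_2}\|C\|_{\rm HS}^2\le\frac{3^{14}}{d_1}\|C\|_{\rm HS}^2. \tag{9}$$

**The one-sided part needs large rank.** Write $L=C-C^\circ=a\otimes I+I\otimes b$ with $\operatorname{tr}a=0$, and put $s=\|a\|_F^2+\|b\|_F^2$. Then $\|L\|_{\rm HS}^2\ge d_1s$. If $P$ projects onto $(\ker C)^\perp$, then
$$\|LP\|_{\rm HS}^2\le ms+2\big|\operatorname{Tr}\big(P(a^\top\otimes b)\big)\big|\le(m+\sqrt m)\,s .$$
Since $\|L\|_{\rm HS}^2=\langle C,LP\rangle$, Cauchy–Schwarz gives
$$\|L\|_{\rm HS}^2\le\frac{m+\sqrt m}{d_1}\|C\|_{\rm HS}^2 .$$
Adding (9) yields $d_1\le m+\sqrt m+3^{14}$. ∎

### A.3 Proof of Theorem 2

**Norm of a block.** Let $X=[X_1\;X_2]$ be a uniformly random $k_1\times d_2$ matrix with orthonormal rows, where $X_1$ has $k_2$ columns and $k_1+k_2<d_2$. Then $\|X_1\|=\sqrt{1-s^2}$ with $s=\sigma_{k_1}(X_2)$.

Write a standard Gaussian matrix as $G=[G_1\;G_2]=(GG^\top)^{1/2}X$, with independent factors. Then $\sigma_{k_1}(G_2)\le\|G\|s$, and (Gor) gives
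$$\mathbb Es\ge\frac{\sqrt{d_2-k_2}-\sqrt{k_1}}{2\sqrt{d_2}}. \tag{10}$$
Moreover, $s$ is a $1$-Lipschitz function of the first $k_1$ rows of a Haar matrix in $SO(d_2)$. So $\operatorname{Var}s=\mathcal O(1/d_2)$ by (Poin).

By convexity, spectral contraction needs checking only at the extreme points of the spectral ball. These are the matrices with orthonormal rows, and a Haar rotation makes any of them uniformly distributed.

(a) The size is
$$d_1d_2-2k_1k_2\le\Big(\frac12+\delta-\frac{\delta^2}2\Big)d_1d_2+d_1+d_2\le\Big(\frac12+\delta\Big)d_1d_2$$
once $d_1\ge4/\delta^2$. If $k_1=0$, there is no error. Otherwise the spectral norm of the error is the larger of the two block norms, namely $\sqrt{1-\min(s,s')^2}$, where $s,s'$ have the same law.

By (10), $\mathbb Es\ge\delta/(2\sqrt2)$. The variance bound then gives $\mathbb E\min(s,s')\ge\delta/3$ when $c_1$ is large enough. The expected error is thus at most $1-\delta^2/18$.

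For the nuclear norm, take $x=uv^\top$ with unit vectors $u,v$. Each erased block has expected nuclear norm at most $\sqrt{k_1k_2/(d_1d_2)}$. The two blocks together contribute at most $1-\delta$.

(b) The error is a single block with $k_1=d_1$ and $k_2=d_2-k$. By (10), $\mathbb Es\ge\frac\delta5\sqrt{d_1/d_2}$. Hence $\mathbb E\sqrt{1-s^2}\le1-\delta^2d_1/(50d_2)$. ∎

### A.4 Proof of Theorem 3

Put $N=d_2$, and let $y_{\rm top}$ denote the first $d_1$ rows of $y\in\mathbb R^{N\times N}$. By Fubini's theorem, some realization $C$ of rank at most $m$ satisfies $\mathbb E\|U_{\rm top}-C(U_{\rm top})\|\le\theta$. Define
$$A(y)=\begin{pmatrix}y_{\rm top}-C(y_{\rm top})\\0\end{pmatrix},\qquad p=\frac{\operatorname{rank}C}{d_1d_2}.$$
Let $\Pi$ project onto $\ker C$, padded with zero rows. Then $A\Pi=\Pi$ and $\mathbb E\|A(U)\|\le\theta$.

Let $P$ project onto the first $d_1$ coordinates of $\mathbb R^N$. The map $P\otimes I$ is one-sided, so
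$$|\Pi|^2=\frac{d_1}{d_2}(1-p),\qquad |\Pi^\circ|^2\le|\Pi-(1-p)P\otimes I|^2=\frac{d_1}{d_2}\,p(1-p).$$
By Lemma 4, every limit point $p_*$ of $p$ satisfies
$$\gamma(1-p_*)\le\theta\sqrt{\gamma\,p_*(1-p_*)}.$$
Therefore $p_*\ge\gamma/(\gamma+\theta^2)$, which is the claim. ∎

### A.5 Proof of Proposition 4

The spectral distance to $\mathcal E$ is convex in $x$ and never exceeds $\|x\|$. By invariance, it suffices to show that the distance from $I$ is at most some fixed $\theta<1$ with probability tending to one.

Choose $\delta\in(0,1)$ with $(1/2+\delta)^2<p$, and put
$$\theta^2=1-\delta^2/49,\qquad \mathcal K=\{ty:\ t\ge0,\ \|I-y\|\le\theta\}.$$
Let $G$ have independent $\mathcal N(0,1/d)$ entries. Let $G_-\succeq0$ be the negative part of $\operatorname{sym}G$, and put $y=G+G_-+\delta I$.

If $\|G\|\le3$, then $\operatorname{sym}y\succeq\delta I$ and $\|y\|\le7$. Hence $\|I-\delta y/49\|\le\theta$ and $y\in\mathcal K$. The event $\|G\|>3$ has exponentially small probability, and on it we bound the distance to $\mathcal K$ by $\|G\|_F$. By symmetry, $\mathbb E\|G_-\|_F^2=(d+1)/4$. In the Frobenius metric we get
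$$\mathbb E\operatorname{dist}(\sqrt d\,G,\mathcal K)^2\le\big(\tfrac12+\delta+o(1)\big)^2d^2 .$$
By (Cone), $\mathcal E$ contains a nonzero point of $\mathcal K$ with probability tending to one. A multiple of that point lies within spectral distance $\theta$ of $I$. ∎
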